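# A Lower Bound for Explicit One-Sequence Iterations for Monotone Equations of Hammerstein Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite-dimensional real Hilbert space. We consider iterations for $u+KFu=0$ that form linear combinations of finitely many given vectors, one stored vector, and values of $F$ and $K$. We construct bounded, strongly monotone gradient maps $F,K:H\to H$, satisfying the range condition, for which no such iteration with boundedly many evaluations per step converges strongly to the solution. The coefficients are arbitrary. Thus the two sequences in the process of Chidume and Djitte cannot be reduced to one. If the number $m_n$ of evaluations in step $n$ increases to infinity, the stored vector improves the memoryless rate $m_n^{-1/2}$ by at most a squared logarithm. We also show that every deterministic method using values of $F$ and $K$ has residuals bounded away from zero on some pair of this kind.

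## 1. Introduction

Let $H$ be a real Hilbert space. A map $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *bounded* if it sends bounded sets to bounded sets, and it satisfies the *range condition* if $R(I+tA)=H$ for all $t>0$. We are concerned with the equation
$$u+KFu=0,\tag{1.1}$$
where $F$ and $K$ are monotone. This is the operator form of the integral equation of Hammerstein [1].

For an equation involving a single bounded maximal monotone map, one explicitly computed sequence is enough (see Bruck [2, 3]). Equation (1.1) can be brought to that form if $K^{-1}$ is available, since it then reads $Fu-K^{-1}(-u)=0$. Brézis and Browder [4] used Galerkin approximations instead, under continuity and angle-boundedness hypotheses. Chidume and Zegeye [5] avoided the inverse by running two sequences. Chidume and Djitte [6] then studied the process
$$\begin{aligned}u_{n+1}&=u_n-\lambda_n(Fu_n-v_n)-\lambda_n\theta_n(u_n-u_1),\\ v_{n+1}&=v_n-\lambda_n(Kv_n+u_n)-\lambda_n\theta_n(v_n-v_1).\end{aligned}\tag{1.2}$$
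For suitable parameters they obtained strong convergence to a solution $u^*$, when one exists, assuming only that $F$ and $K$ are bounded, monotone and satisfy the range condition. Neither map has to be continuous.

Two improvements suggest themselves. The auxiliary sequence converges to $Fu^*$, so one might recompute it from $u_n$ rather than store it. One might also ask that the residual $u_n+KFu_n$ tend to zero.

The closest lower bounds on the number of stored vectors are the minimal lifting theorems of Ryu [7], Malitsky and Tam [8], and Morin et al. [9]. They concern schemes with fixed coefficients that use each operator once per step. They give no obstruction for (1.1): it is an inclusion with two operators, for which the Douglas–Rachford method [10] stores one vector, at the price of using resolvents. (For resolvent methods for compositions, see also Qu et al. [11].) The memory bounds of Marsden et al. [12] count bits in finite-dimensional convex minimization, where one vector suffices for convergence. As for residuals, no fixed number of evaluations guarantees a small subgradient of a nonsmooth function (see, e.g., Zhang et al. [13]). This does not address infinite runs on single-valued maximal monotone maps, which are continuous in finite dimensions.

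We show that, in infinite dimensions, both improvements are impossible even for strongly monotone gradient maps. Theorem 3.1 gives one equation on which every explicit one-sequence process with boundedly many evaluations per step fails to converge strongly to the solution. Here "explicit" means that vectors are formed only by evaluating $F$ and $K$ and taking linear combinations. The coefficients may vary with the step and may even depend on the solution. For growing numbers of evaluations, the theorem gives a bound that is sharp up to a squared logarithm. Theorem 3.4 settles the residual question for all deterministic methods, without any restriction on memory.

We borrow the maximum-of-coordinates function and the resisting oracle from Nemirovsky and Yudin [14]. The additional ingredient is a smoothing that makes the subdifferential single-valued everywhere, while its values remain sparse at every point an explicit process can reach.

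## 2. Preliminaries

A map is *demicontinuous* if it is continuous from the norm topology to the weak topology. We use the following known facts.

**Lemma 2.1** (see [15–17]).

(i) *A continuous convex function on $H$ whose subdifferential is everywhere a singleton is Gâteaux differentiable. The gradient of a continuous, convex, Gâteaux differentiable function is monotone and demicontinuous, and satisfies the range condition.*

(ii) *A demicontinuous strongly monotone map of $H$ into itself is bijective.*

(iii) *If $a_n\ge0$, $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $a_{n+1}\le(1-\lambda_n)a_n+o(\lambda_n)$, then $a_n\to0$.*

**Definition 2.2.** The class $\mathcal G$ consists of the pairs
$$F=I+\nabla f,\qquad K=I+\nabla k,$$
where $f,k:H\to\mathbb R$ are convex, Gâteaux differentiable and $3$-Lipschitz.

By Lemma 2.1, these pairs satisfy all the hypotheses placed on $F$ and $K$ in [6].

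**Definition 2.3.** Fix a finite-dimensional subspace $E\subset H$, an integer $r\ge0$ and positive integers $m_n$. An *explicit $r$-sequence process with budget $\{m_n\}$* starts with $z_1^1,\dots,z_1^r\in E$. In step $n$ it forms the spaces
$$V_{n,0}=E+\operatorname{span}\{z_n^1,\dots,z_n^r\},\qquad V_{n,l}=V_{n,l-1}+\operatorname{span}\{A_{n,l}\,y_{n,l}\},\tag{2.1}$$
where $y_{n,l}\in V_{n,l-1}$ and $A_{n,l}\in\{F,K\}$ for $1\le l\le m_n$. It then chooses the approximation $u_n$ and the stored vectors $z_{n+1}^1,\dots,z_{n+1}^r$ in $V_n:=V_{n,m_n}$. No restriction is placed on how these choices are made.

The space $E$ holds starting points and anchors. The process (1.2) has $r=2$ and $m_n=2$. The Mann, Ishikawa, Halpern and extragradient iterations, applied to any fixed expression in $F$ and $K$, have $r=1$ and a bounded budget.

The next lemma is the usual strong monotonicity estimate (compare [2]).

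**Lemma 2.4.** *Let $(F,K)\in\mathcal G$. Then (1.1) has a unique solution $u^*$. The process (1.2) with $u_1=v_1=0$, $\theta_n=0$ and $\lambda_n=2/(n+7)$ satisfies $\|u_n-u^*\|\le24/\sqrt{n+7}$.*

*Proof.* On $H\times H$ put
$$T(u,v)=(Fu-v,Kv+u)=(u-v,u+v)+(\nabla f(u),\nabla k(v)).$$
This map is demicontinuous and strongly monotone with constant $1$, so it has a unique zero $w^*=(u^*,Fu^*)$. The first summand has norm $\sqrt2\|(u,v)\|$ and the second has norm at most $3\sqrt2$. Hence $\|w^*\|\le3$ and $\|Tw\|^2\le4\|w-w^*\|^2+144$.

Let $d_n=\|(u_n,v_n)-w^*\|$. Since $\lambda_n\le1/4$,
$$d_{n+1}^2\le(1-2\lambda_n+4\lambda_n^2)d_n^2+144\lambda_n^2\le(1-\lambda_n)d_n^2+144\lambda_n^2.$$
Induction gives $d_n^2\le576/(n+7)$. ∎

We now construct the map used in both lower bounds. Write $|\cdot|_p$ for the norm of $\ell_p$, and let
$$X=L^2((0,1);\ell_2),\qquad C=\{g\in X:|g(t)|_1\le1\text{ a.e.}\}.$$
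The set $C$ is convex, closed by Fatou's lemma, and contained in the unit ball. We call $g\in C$ a *vertex field* if almost every $g(t)$ is a coordinate unit vector or its negative. A vertex field is countably valued and has norm $1$.

For $j\ge1$ put
$$\omega_j=\frac1{j(j+1)},\qquad\kappa_j=2^{-(j+7)/2},\qquad\tau_j=\omega_j\kappa_j^2,\qquad\varepsilon_j=2^{j/2}\tau_j.\tag{2.2}$$
Then $\sum\omega_j=1$ and $\tau_j$ decreases to $0$. Split the positive integers into consecutive blocks $I_1,I_2,\dots$, where $I_j$ has $2^{j+3}$ elements. Define $\bar u,\bar v\in X$ and $D:X\to X$ by setting, for $i\in I_j$,
$$\bar u_i(t)=\frac{8\tau_j\,i}{t+i},\qquad\bar v_i(t)=(-1)^i\bar u_i(t),\qquad(Dg)_i(t)=\tau_j\int_0^1\exp(st)g_i(s)\,ds.\tag{2.3}$$
We have $4\tau_j\le\bar u_i(t)\le8\tau_j$ for $i\in I_j$. Thus $|\bar u(t)|_1\le1/2$, and $\pm\bar u\pm\bar v\in C$.

The operator $D$ is bounded and self-adjoint, and each coordinate of $Dg$ extends to an entire function. By the density of polynomials,
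$$\langle Dg,g\rangle=\sum_j\tau_j\sum_{i\in I_j}\sum_{l\ge0}\frac1{l!}\Big(\int_0^1s^lg_i(s)\,ds\Big)^2>0\qquad(g\ne0).$$
Finally, define
$$\sigma(x)=\max_{g\in C}\Big(\langle x,g\rangle-\tfrac12\langle Dg,g\rangle\Big),\qquad x\in X.\tag{2.4}$$

**Lemma 2.5.** *The maximum in (2.4) is attained at a unique point $Sx$. The function $\sigma$ is convex, $1$-Lipschitz and Gâteaux differentiable, with $\nabla\sigma=S$. For $g\in C$ and $w=x-Dg$,*
$$g=Sx\iff\langle w(t),g(t)\rangle=|w(t)|_\infty\ \text{ a.e.}\tag{2.5}$$
*In particular, $SDg=g$ for $g\in C$, $S0=0$ and $\sigma(0)=0$.*

*Proof.* The function maximized is continuous and strictly concave, and $C$ is weakly compact. So there is exactly one maximizer. The function $\sigma$ is a supremum of $1$-Lipschitz affine functions. It is also the conjugate of a proper lower semicontinuous convex function, so $\partial\sigma(x)$ is the set of maximizers. Lemma 2.1(i) therefore applies.

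A point $g\in C$ is the maximizer exactly when it maximizes $\langle w,\cdot\rangle$ on $C$. That maximum equals $\int_0^1|w(t)|_\infty\,dt$, as one sees by selecting the first coordinate of largest modulus at each $t$. Since $\langle w(t),g(t)\rangle\le|w(t)|_\infty$ a.e., we obtain (2.5). ∎

**Lemma 2.6.** *Let $x=z-\rho+D\varphi$, where $z\in X$ is countably valued, $\rho\in\{\bar u,\bar v\}$ and $\varphi\in X$. For almost every $t$, the coordinates of $(x-DSx)(t)$ have pairwise distinct moduli. Consequently, $Sx$ is a vertex field and $\sigma(x)>0$.*

*Proof.* Put $w=x-DSx$. Fix a value of $z$ and indices $i\ne i'$. On the set where $z$ takes this value, each of $w_i\pm w_{i'}$ agrees with a meromorphic function having a pole at $-i$. Such a function is not identically zero, so its zero set is null. There are only countably many choices to consider, and the first assertion follows.

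Since $w(t)\in\ell_2$, it has exactly one coordinate of largest modulus for almost every $t$. By (2.5), $Sx$ is a vertex field. In particular, $0$ is not the maximizer in (2.4), so $\sigma(x)>0$. ∎

The last lemma says that one vector, corrected by sparse vectors, cannot approximate both $\bar u$ and $\bar v$.

**Lemma 2.7.** *Let $j\ge1$, $x,y\in X$ and $|\alpha|+|\beta|=1$. Suppose that $\alpha x(t)+\beta y(t)$ has at most $2^{j+1}$ nonzero coordinates for almost every $t$. If $\sigma(y-\bar v)\le\tau_j$, then $\|x-\bar u\|\ge\varepsilon_j$.*

*Proof.* Let $M(t)=\max_{i\in I_j}|y_i(t)-\bar v_i(t)|$. Choose a vertex field $g$, supported on the coordinates in $I_j$, with $\langle y(t)-\bar v(t),g(t)\rangle=M(t)$. Then
$$\langle Dg,g\rangle\le3\tau_j\sum_i\Big(\int_0^1|g_i|\Big)^2\le3\tau_j.$$
Hence (2.4) gives $\int_0^1M\le\sigma(y-\bar v)+\frac32\tau_j\le3\tau_j$.

For all $i$ of one parity we have $|\alpha+(-1)^i\beta|=1$. The block $I_j$ contains $2^{j+2}$ such indices. For almost every $t$, at least $2^{j+1}$ of them satisfy $\alpha x_i(t)+\beta y_i(t)=0$. For these,
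$$4\tau_j\le|\alpha\bar u_i(t)+\beta\bar v_i(t)|\le|x_i(t)-\bar u_i(t)|+M(t).$$
Therefore $|x(t)-\bar u(t)|_2\ge2^{(j+1)/2}(4\tau_j-M(t))$. Integrating, we get $\|x-\bar u\|\ge2^{(j+1)/2}\tau_j\ge\varepsilon_j$. ∎

## 3. Main Results

Unless otherwise stated, $H$ is an infinite-dimensional real Hilbert space, and $E$ is the finite-dimensional subspace fixed in Definition 2.3.

**Theorem 3.1.** *There is a pair $(F,K)\in\mathcal G$, depending only on $H$ and $E$, whose solution $u^*$ has the following property. For every explicit one-sequence process with nondecreasing budget $\{m_n\}$, either $\inf_n\|u_n-u^*\|>0$, or*
$$\|u_n-u^*\|\ge\frac1{400\sqrt{m_n}\,\big(\log_2(2m_n)\big)^2}\quad\text{for infinitely many }n.\tag{3.1}$$

*Proof.* Write $H=X\oplus\ell_2\oplus H_0$ orthogonally, with $E\subset H_0$, and denote points of $H$ by $(x,\eta,\zeta)$. We arrange that the $j$th coordinate of $\eta$ can first be reached only by evaluating $K$ where $\sigma(x-\bar v)<\tau_j$. By Lemma 2.7, a process that does this loses its approximation of $\bar u$. The proof has four steps.

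**Step 1.** We define the maps. Let $h(t)=0$ for $t\le0$, $h(t)=t^2$ for $0\le t\le1/2$, and $h(t)=t-1/4$ for $t\ge1/2$. This function is convex and $C^1$, with $0\le h'\le1$. On $\mathbb R\times\ell_2$ put
$$\Psi(s,\eta)=s+\sum_j\omega_j\tau_j\,h\Big(\frac{\tau_j-s-\kappa_j\eta_j}{\tau_j}\Big).$$
The series converges at the origin and the series of gradients converges uniformly. Hence $\Psi$ is convex and $C^1$, and
$$0\le\partial_s\Psi\le1,\qquad\partial_{\eta_j}\Psi=-\omega_j\kappa_j\,h'\Big(\frac{\tau_j-s-\kappa_j\eta_j}{\tau_j}\Big).\tag{3.2}$$

Set $a=\bar u-D(\bar v-\bar u)$ and $b=\bar v+D(\bar u+\bar v)$, and define
$$f(x,\eta,\zeta)=\sigma(x-a),\qquad k(x,\eta,\zeta)=\sigma(x-b)+\Psi(\sigma(x-\bar v),\eta).$$
Both functions are Gâteaux differentiable. Both are convex, because $\Psi$ is convex and nondecreasing in $s$. The maps $F=I+\nabla f$ and $K=I+\nabla k$ are
$$\begin{aligned}F(x,\eta,\zeta)&=\big(x+S(x-a),\ \eta,\ \zeta\big),\\ K(x,\eta,\zeta)&=\big(x+S(x-b)+(\partial_s\Psi)\,S(x-\bar v),\ \eta+\nabla_\eta\Psi,\ \zeta\big),\end{aligned}\tag{3.3}$$
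where the derivatives of $\Psi$ are taken at $(\sigma(x-\bar v),\eta)$. Since $\|\nabla f\|\le1$ and $\|\nabla k\|^2\le5$, we have $(F,K)\in\mathcal G$.

Put $\eta_j^*=\omega_j\kappa_j/2$. Then $\kappa_j\eta_j^*=\tau_j/2$, so (3.2) gives $\nabla_\eta\Psi(0,\eta^*)=-2\eta^*$. By the last assertion of Lemma 2.5,
$$F(\bar u,\eta^*,0)=(\bar v,\eta^*,0),\qquad K(\bar v,\eta^*,0)=-(\bar u,\eta^*,0).$$
Thus $u^*=(\bar u,\eta^*,0)$. By (2.2), $\eta_j^*\ge\varepsilon_j$ for every $j$.

**Step 2.** We show that every vector $(x,\eta,\zeta)$ formed by the process has $x$ countably valued and $\eta$ finitely supported.

These properties hold on $E$ and are preserved by linear combinations. Suppose $(x,\eta,\zeta)$ has them. By Lemma 2.6, $S(x-a)$, $S(x-b)$ and $S(x-\bar v)$ are vertex fields, and $s=\sigma(x-\bar v)>0$. By (3.2),
$$\partial_{\eta_j}\Psi(s,\eta)=0\quad\text{whenever }\eta_j=0\text{ and }\tau_j\le s.\tag{3.4}$$
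This covers all but finitely many $j$. So both maps in (3.3) preserve the two properties.

It also follows that each evaluation contributes at most two vertex fields. The $X$-components of vectors in $V_n$ therefore lie in $\mathbb Rx_n+W_n$, where $x_n$ is the $X$-component of the stored vector and $W_n$ is spanned by at most $2m_n$ vertex fields. For any two such components $x,y$, there are $\alpha,\beta$ with
$$|\alpha|+|\beta|=1,\qquad\alpha x+\beta y\in W_n.\tag{3.5}$$
Each element of $W_n$ has at most $2m_n$ nonzero coordinates at almost every $t$.

**Step 3.** We bound the error before and during the step in which a new coordinate appears.

Let $n_j$ be the first $n$ for which $V_n$ contains a vector with $\eta_j\ne0$, and put $n_j=\infty$ if there is none. Each $V_n$ is finite-dimensional, so Step 2 shows that $n_j\to\infty$ as $j\to\infty$. Clearly,
$$\|u_n-u^*\|\ge\eta_j^*\ge\varepsilon_j\qquad\text{if }n<n_j.\tag{3.6}$$

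Let $J(n)$ be the least integer $j\ge1$ with $m_n\le2^j$. We claim that
$$\|u_n-u^*\|\ge\varepsilon_{J(n)}\qquad\text{if }n=n_j<\infty\text{ and }J(n)\le j.\tag{3.7}$$
Indeed, the coordinate $\eta_j$ vanishes on $V_{n,0}$. Consider the first evaluation in step $n$ whose value has $\eta_j\ne0$. Its argument $(y,\eta,\zeta)$ has $\eta_j=0$. By (3.3) and (3.4), the map evaluated is $K$, and
$$\sigma(y-\bar v)<\tau_j\le\tau_{J(n)}.$$
Apply (3.5) to $y$ and the $X$-component $x$ of $u_n$. Since $2m_n\le2^{J(n)+1}$, Lemma 2.7 gives $\|x-\bar u\|\ge\varepsilon_{J(n)}$. This proves (3.7).

**Step 4.** We conclude. If some $n_j$ is infinite, then $\inf_n\|u_n-u^*\|>0$ by (3.6). Assume that every $n_j$ is finite. We show that
$$\|u_n-u^*\|\ge\varepsilon_{J(n)}\tag{3.8}$$
for infinitely many $n$.

If the budget is bounded, then so is $J$, and (3.7) gives (3.8) at $n_j$ for all large $j$.

If the budget is unbounded, take any $n$ and put $j=J(n)$. When $n<n_j$, (3.6) gives (3.8) at $n$. When $n_j\le n$, we have $J(n_j)\le j$ because the budget is nondecreasing, so (3.7) gives (3.8) at $n_j$. Thus (3.8) holds at the index $\min\{n,n_{J(n)}\}$, which tends to infinity with $n$.

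Finally, $j=J(n)$ satisfies $2^j\le2m_n$. Hence
$$\varepsilon_j=\frac{2^{-j/2}}{128\,j(j+1)}\ge\frac1{256\sqrt{2m_n}\,\big(\log_2(2m_n)\big)^2},$$
and (3.1) follows. ∎

**Corollary 3.2.** *For the pair of Theorem 3.1, the following hold.*

(i) *The least $r$ for which an explicit $r$-sequence process with bounded budget converges strongly to $u^*$ is $r=2$.*

(ii) *If $\{m_n\}$ is nondecreasing and unbounded, every explicit one-sequence process with this budget satisfies (3.1). A process with the same budget that stores no vector attains $\|u_n-u^*\|\le34/\sqrt{m_n}$ for all $n$.*

*Proof.* A bounded budget can be enlarged to a constant one, and then either alternative of Theorem 3.1 excludes convergence to $u^*$. Two sequences suffice by Lemma 2.4. This proves (i).

If $m_n\to\infty$, the first alternative of Theorem 3.1 implies the second. For the upper bound, restart the iteration of Lemma 2.4 from zero in step $n$ and perform $\lfloor m_n/2\rfloor$ updates. The error is at most $24/\sqrt{\lfloor m_n/2\rfloor+8}\le34/\sqrt{m_n}$. ∎

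The next result marks two limits of the lower bound. Within $\mathcal G$, both maps have to be irregular. Moreover, convergence of a subsequence cannot be excluded. Part (i) is the familiar conditional gradient argument (compare Bach [18]). The rescaling in (ii) is in the spirit of approximate simulation by algebraic programs of small width [19].

**Proposition 3.3.** *Let $(F,K)\in\mathcal G$.*

(i) *If $F$ or $K$ is uniformly continuous on bounded sets, some explicit one-sequence process with $m_n=2$ converges strongly to $u^*$.*

(ii) *In every case, some explicit one-sequence process with $m_n=1$, whose coefficients depend on the pair, satisfies $\liminf_n\|u_n-u^*\|=0$.*

*Proof.* (i) Put $v^*=Fu^*$, and suppose first that $F$ is uniformly continuous on bounded sets. Let
$$u_1=0,\qquad r_n=u_n+KFu_n,\qquad u_{n+1}=u_n-\lambda_nr_n,\qquad\lambda_n=\frac1{2n}.$$
Since $\|r_n-2u_n\|\le6$, induction gives $\|u_n\|\le3$ and $\|r_n\|\le12$.

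Let $\Phi=\frac12\|\cdot\|^2+f$ and $B(u)=\Phi(u)-\Phi(u^*)-\langle v^*,u-u^*\rangle$. Convexity of $f$ and monotonicity of $K$ give
$$\tfrac12\|u_n-u^*\|^2\le B(u_n)\le\langle Fu_n-v^*,u_n-u^*\rangle\le\langle Fu_n-v^*,r_n\rangle.$$
As $Fu_{n+1}-Fu_n\to0$, we obtain
$$B(u_{n+1})\le B(u_n)-\lambda_n\langle Fu_{n+1}-v^*,r_n\rangle\le(1-\lambda_n)B(u_n)+o(\lambda_n).$$
So $u_n\to u^*$ by Lemma 2.1(iii).

If instead $K$ is uniformly continuous on bounded sets, put $\tilde Fx=-F(-x)$ and apply this argument to $v+\tilde FKv=0$. Its iterates $v_n$ converge to $v^*$, and the approximations $-Kv_n$ converge to $u^*$.

(ii) Call $z\mapsto\alpha z+\beta Az$, with $A\in\{F,K\}$, a *move*. Let $V$ be the set of all $x$ with the following property: for every $z\in H$ and $t\in\mathbb R$, finitely many moves lead from $z$ arbitrarily close to $z+tx$. Then $V$ is a closed linear subspace. We show that $x\in V$ implies $Ax\in V$.

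Given $z\in H$, $s\in\mathbb R$ and $\delta>0$, proceed as follows:

1. Move to $\delta z$, and then to a point $p$ within $\delta^2$ of $\delta z+x$.
2. Move to $p+\delta sAp$, and then to within $\delta^2$ of $p+\delta sAp-x$.
3. Divide by $\delta$.

The result is within $2\delta$ of $z+sAp$. As $\delta\to0$ we have $p\to x$, so $Ap\rightharpoonup Ax$ and eventually $\|Ap-Ax\|\le7$.

Repeat this $N$ times with $s=t/N$. In the $i$th repetition take $\delta\le N^{-2}$ so small that $d_i=Ap-Ax$ satisfies $\|d_i\|\le7$ and $|\langle d_i,d_1+\dots+d_{i-1}\rangle|\le1$. Then $\|\sum d_i\|^2\le51N$, and the final point is within $2/N+|t|\sqrt{51/N}$ of $z+tAx$. Hence $Ax\in V$.

Thus $V$ contains the iterates of Lemma 2.4, and therefore $u^*$. It remains to return to $0$ repeatedly and approach $u^*$ with increasing accuracy. ∎

We turn to the residual. Here $K$ is fixed and known. A *deterministic method* is any sequence of maps $\Phi_n:H^{n-1}\to H$, with $\Phi_1$ a constant. It generates the points
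$$y_n=\Phi_n(Fy_1,\dots,Fy_{n-1}).$$
Its approximations may be counted among the $y_n$. Neither linearity nor a memory restriction is assumed.

**Theorem 3.4.** *Let $e\in H$ be a unit vector and let*
$$Ky=y+\frac{y-e}{\sqrt{1+\|y-e\|^2}}.$$
*For every deterministic method there is a map $F$, with $(F,K)\in\mathcal G$, such that:*

(i) *$\|y_n+KFy_n\|\ge3/4$ for every $n$;*

(ii) *no subsequence satisfies both $y_n\rightharpoonup u^*$ and $y_n+KFy_n\rightharpoonup0$.*

*Proof.* The map $K-I$ is the gradient of the convex $1$-Lipschitz function $\sqrt{1+\|y-e\|^2}$. Write $H=X\oplus\mathbb Re\oplus H_1$ orthogonally, and $y=x+\eta e+\zeta$. We take $Fy=y+S(x-a)$ for a suitable $a\in X$. Then $(F,K)\in\mathcal G$.

**Step 1.** We choose $a$ so that the method sees only vertex fields.

Put $a_0=0$ and $R_0(t)=1/8$. Suppose that $a_{n-1}\in X$, a measurable function $R_{n-1}>0$, and the first $n-1$ answers have been chosen. The answers determine $y_n=x_n+\eta_ne+\zeta_n$. Using a countable dense subset of $\ell_2$, choose a countably valued $z_n\in X$ such that $a_n:=x_n+\bar u-z_n$ satisfies
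$$|a_n(t)-a_{n-1}(t)|_2\le R_{n-1}(t)/2\quad\text{a.e.}$$
By Lemma 2.6, $g_n=S(x_n-a_n)$ is a vertex field. By the same lemma, the gap $\gamma_n(t)$ between the two largest moduli of the coordinates of $(x_n-a_n-Dg_n)(t)$ is positive a.e. Give the answer $y_n+g_n$, and set $R_n=\frac12\min\{R_{n-1},\gamma_n\}$.

The $a_n$ converge to some $a\in X$ with $|a(t)-a_n(t)|_2\le R_n(t)$ a.e. In particular, $\|a\|\le1/8$. Replacing $a_n$ by $a$ changes each coordinate by at most $\gamma_n/2$. So the coordinate selected by $g_n$ keeps its sign and still has largest modulus. By (2.5), $S(x_n-a)=g_n$ for every $n$. All the answers are therefore values of the single map $F$.

**Step 2.** We prove (i). Monotonicity of $S$ and $S0=0$ give $\langle x_n-a,g_n\rangle\ge0$. Since $\|g_n\|=1$,
$$\langle x_n,g_n\rangle\ge-\tfrac18,\qquad\langle x_n+g_n,g_n\rangle\ge\tfrac78.\tag{3.9}$$
The residual is
$$r_n=y_n+Fy_n+\mu_n(Fy_n-e),\qquad\mu_n=(1+\|Fy_n-e\|^2)^{-1/2}.$$
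Hence $\|r_n\|\ge\langle r_n,g_n\rangle\ge3/4$.

**Step 3.** We prove (ii). Write $u^*=x^*+\eta^*e+\zeta^*$, and put $q=x^*+S(x^*-a)$ and $\mu^*=(1+\|Fu^*-e\|^2)^{-1/2}$. The three components of (1.1) give
$$\zeta^*=0,\qquad2\eta^*=\mu^*(1-\eta^*),\qquad x^*=-(1+\mu^*)q.$$
Thus $0<\eta^*<1$ and $S(x^*-a)=(2+\mu^*)q$. Monotonicity yields $\langle q,x^*-a\rangle\ge0$, so $\|q\|\le\|a\|\le1/8$. Together with (3.9), this gives
$$\mu^*\ge\Big(1+\tfrac1{64}+(1-\eta^*)^2\Big)^{-1/2},\qquad\mu_n\le\Big(1+\tfrac{49}{64}+(1-\eta_n)^2\Big)^{-1/2}.$$
If $y_n\rightharpoonup u^*$ along a subsequence, then along it $\eta_n\to\eta^*$ and $\limsup\mu_n<\mu^*$. Since $\langle r_n,e\rangle=2\eta_n-\mu_n(1-\eta_n)$, we obtain
$$\liminf\,\langle r_n,e\rangle=(1-\eta^*)\big(\mu^*-\limsup\mu_n\big)>0.$$
This proves (ii). ∎

**Remark 3.5.** Theorem 3.4 applies to (1.2), with any prescribed parameters and starting points. It depends on the discontinuity of $F$. If $(F,K)\in\mathcal G$, $F$ is continuous and $u_n\to u^*$, then the residuals tend weakly to zero. If $K$ is also continuous, they tend to zero in norm. Both maps are continuous when $\dim H<\infty$. By this observation, Lemma 2.4 and Proposition 3.3(i), neither lower bound holds for the class $\mathcal G$ in finite dimensions.

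**Remark 3.6.** The range condition in [6, Theorem 3.1] cannot be omitted either. In $\mathbb R^2$, let $Q$ be the rotation through $\pi/2$ and fix $\xi\in\mathbb R$. Put $A_\xi x=(-1,0)$ for $x_1<0$ and $A_\xi x=(1,0)$ for $x_1\ge0$, except that $A_\xi(0,\xi)=0$. The maps $F=Q+A_\xi$ and $K=Q$ are bounded and monotone. Since $u+KFu=QA_\xi u$, the unique solution is $(0,\xi)$. A deterministic method produces the same run for all but countably many $\xi$, so it cannot converge to the solution for every $\xi$.

**Remark 3.7.** Theorem 3.1 concerns strong convergence of the processes in Definition 2.3. It does not cover methods that use resolvents or encode several vectors in one by other nonlinear operations. We have not determined whether one sequence with a bounded budget suffices for all Lipschitz monotone pairs when neither map is required to be a gradient.
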